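# EFFICIENT ESTIMATION IN PARAMETRIC–NONPARAMETRIC MODELS WITH INVERTIBLE INFORMATION: A THRESHOLD AT THREE DERIVATIVES

Claude

*Autonomous unpublished manuscript*

> Consider a model $f(\cdot\,;\theta,g)$ in which $\theta$ is Euclidean and the density $g$ may be arbitrarily rough. We show that the bounds of Begun, Hall, Huang and Wellner for $\theta$ and for the distribution function of $g$ are attained, jointly and at every parameter point, under three conditions: (i) the model is identifiable, and absolute continuity between nuisance densities carries over to the observations; (ii) the model is Hellinger differentiable, the information for $\theta$ is nonsingular, and the information operator has a locally bounded inverse; (iii) on weak neighborhoods, $f$ has bounded derivatives up to some order $s>3$ with respect to $\theta$ and a *signed* square root of $g$. No entropy condition or preliminary estimator is assumed. For each $2<s<3$ there is a model satisfying the same conditions in which no estimator of $\theta$ is everywhere $n^{1/2}$-consistent. The case $s=3$ is left open. A structure theorem underlies the construction: under these conditions the data always contain exact draws from a reweighted version of $g$.

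*AMS subject classifications.* 62G05, 62G20, 62B15.

*Key words and phrases.* Attainability, Hellinger differentiability, information operator, semiparametric efficiency, signed root density.

## 1. Introduction

An information bound describes how well a parameter can be estimated only if some estimator reaches it. Begun, Hall, Huang and Wellner (1983), hereafter BHHW, derived such bounds for models $f(\cdot\,;\theta,g)$ by differentiating $f^{1/2}$ with respect to $\theta$ and $g^{1/2}$. When the information operator $A^*A$ is invertible, their bounds cover both $\theta$ and the distribution function $G$ of $g$. They did not prove attainability. Their Remark 3.3 anticipates that a modest strengthening of differentiability should typically be enough, and proposes nonparametric maximum likelihood as the method.

Later work took a different course. Ritov and Bickel (1990) found models with finite bounds in which no estimator converges at any polynomial rate. The general positive results therefore add hypotheses of a statistical kind.

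- One-step constructions require a preliminary estimator and a nearly unbiased estimate of the efficient score (Bickel, 1982; Schick, 1986; Klaassen, 1987), or rates for the nuisance estimators (Chernozhukov et al., 2018).
- Likelihood theory under an invertible information operator uses Donsker conditions (Murphy, 1995; van der Vaart, 1995; Zeng and Lin, 2010).
- For a class of doubly robust functionals, higher order influence functions remove smoothness assumptions on one nuisance density, but retain them for the other nuisance functions (Liu, Mukherjee, Newey and Robins, 2017).
- Smoothness of a functional can be traded against the size of the parameter set (Ibragimov, Nemirovskii and Khas'minskii, 1986; Koltchinskii and Li, 2023). In dimension $n^a$ the order required is $s>1/(1-a)$, which tends to infinity as $a\uparrow1$.

We show that a fixed order of differentiability suffices even when $g$ is unrestricted, provided the information operator is locally uniformly invertible and the model satisfies identifiability and a condition on null sets. The derivatives must be taken with respect to a root $u$ of $g=u^2$ that is allowed to change sign, and must be bounded on weak neighborhoods. Any order above three then gives efficient estimators (Section 3). No order below three does, and neither of the two qualifications on the derivatives can be dropped (Section 4). This answers the attainability question for this class of models, apart from the endpoint $s=3$. Our estimator is an existence construction, and we make no claim about maximum likelihood.

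The argument has three parts. First, invariance under sign changes turns $s$ derivatives in $u$ into $s/2$ derivatives in total variation. This is an infinite-dimensional relative of Whitney's (1943) theorem on even functions. Second, invertibility forces the data to reveal points with intensity $d(\cdot\,;\theta,g)g$, for a positive weight $d$. Third, the unknown weight can be recovered at rate $n^{-1/2}$ by a contraction, although no rate is available for $g$ itself.

The closest earlier result is due to Jourdain and Tse (2021). They prove a central limit theorem for a functional of a directly observed empirical measure when, among other conditions, its derivative is Hölder of exponent greater than $1/2$ in total variation. Lemma 5.4 uses their martingale interpolation, and the exponent $1/2$ in that lemma is theirs.

We return to the following examples in Section 6.

**EXAMPLE 1.** *Functionals.* Here $f=g$, and a nonlinear functional $T(g)$ is to be estimated.

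**EXAMPLE 2.** *Selection and incomplete observation.* The coordinates of an unobserved vector $y=(y_1,\dots,y_k)$ are iid with density $g$. A report $x$ is drawn from a known Markov kernel $L(dx\mid y)$, and it enters the sample with probability $w(x,y;\theta)$. The dependence of $L$ and $w$ on $(x,y)$ is merely measurable.

**EXAMPLE 3.** *Mixtures.* Here $f(x)=\int M(x;\phi)g(\phi)\,d\phi$.

**EXAMPLE 4.** *Cox's regression model* on a finite interval.

## 2. Preliminaries; signed root densities

Let $X_1,\dots,X_n$ be iid with law $P=P_{\theta,g}$ and density $f=f(\cdot\,;\theta,g)$ with respect to $\mu$, on a countably generated space $\mathscr X$. We may take $\mu$ to be a probability measure. Let $\nu$ be Lebesgue measure on $[0,1]$ and let $\mathscr G$ be the set of all $\nu$-densities. Any nonatomic standard probability space is isomorphic to this one. The letter $G$ denotes both the measure $g\,d\nu$ and its distribution function. The parameter $p=(\theta,g)$ ranges over $\mathscr P\subset R^r\times\mathscr G$, where $r\ge0$.

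Give $\mathbb E=R^r\times L^1(\nu)$ the norm $|(h,x)|=|h|+\|x\|_1$, and put $\mathbb E_+=\{(h,x):x\ge0\}$. The words "near" and "ball" refer to this norm, which induces the Hellinger topology on $\mathscr G$. A *box* centered at $p_1=(\theta_1,g_1)$ is a weak neighborhood

$$\Big\{(\theta,g)\in R^r\times\mathscr G:\ |\theta-\theta_1|<a,\ \Big|\int\zeta_j(g-g_1)\,d\nu\Big|<a,\ j\le l\Big\},\qquad \zeta_j\in L^\infty(\nu).$$

A map is of class $C_b^s$ if it and its Fréchet derivatives through order $\lfloor s\rfloor$ are bounded and continuous and, for noninteger $s$, the last of these is Hölder with exponent $s-\lfloor s\rfloor$.

**DEFINITION 2.1.** A map $S$ from $\mathscr P$ to a Banach space is *root-differentiable of order $s$* if each point of $\mathscr P$ is the center of a box $\mathscr V\subset\mathscr P$ such that

$$(\theta,u)\mapsto S(\theta,u^2/\|u\|_2^2)$$

is $C_b^s$ on the open set $\{(\theta,u)\in R^r\times L^2(\nu):\tfrac12<\|u\|_2<2,\ (\theta,u^2/\|u\|_2^2)\in\mathscr V\}$.

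**ASSUMPTION D$(s)$.** The map $p\mapsto f\in L^1(\mu)$ is root-differentiable of order $s$.

This holds in particular if, on these sets, $f=F(\theta,u)^2$ for a $C_b^s$ map $F$ into $L^2(\mu)$.

**ASSUMPTION N.** The model is identifiable, and $G\ll G'$ implies $P_{\theta,g}\ll P_{\theta',g'}$ for any two points of $\mathscr P$.

Let $\mathscr B$ be the set of $\beta\in L^2(\nu)$ that are orthogonal to $g^{1/2}$ and vanish where $g$ does.

**ASSUMPTION I\*.** (a) At each $p\in\mathscr P$ there are $\rho\in L^2(\mu)^r$ and a bounded linear $A:\mathscr B\to L^2(\mu)$ with the following properties. If $n^{1/2}(\theta_n-\theta)\to h$ and $n^{1/2}(g_n^{1/2}-g^{1/2})\to\beta\in\mathscr B$, then

$$n^{1/2}(f_n^{1/2}-f^{1/2})\to h\cdot\rho+A\beta\quad\text{in }L^2(\mu).\tag{2.1}$$

The limit is zero only when $h=0$ and $\beta=0$.

(b) For each $p_1\in\mathscr P$ there is $c>0$ such that, for all $(\theta,g)$ near $p_1$ and all densities $w$ with $gw=0$,

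$$\liminf_n\ n\,\big\|f^{1/2}(\cdot\,;\theta,(1-n^{-1})g+n^{-1}w)-f^{1/2}(\cdot\,;\theta,g)\big\|_2^2\ge 2c.\tag{2.2}$$

**REMARK 2.1.** Theorem 4.1 of BHHW assumes (2.1) for all $\beta\perp g^{1/2}$, together with their Assumption I that $A^*A$ is boundedly invertible on $L^2(\nu)$. Suppose these hold at every point, their information matrix $I_*$ is nonsingular, and $\|(A^*A)^{-1}\|$ is locally bounded. Then Assumption I\* holds, because the left side of (2.2) equals $\|Aw^{1/2}\|_2^2$.

To describe the bounds, put $\mathbb H=R^r\times L^2(G)$ and define $\mathbf A:\mathbb H\to L^2(P)$ by

$$\mathbf A(h,b)=\int b\,dG+2f^{-1/2}(h\cdot\rho+A\beta),\qquad \beta=\tfrac12\Big(b-\int b\,dG\Big)g^{1/2}.$$

When $\mathbf A$ is bounded below, set $\mathbf C=\mathbf A(\mathbf A^*\mathbf A)^{-1}$. A functional whose derivative along the sequences in (2.1) is $\langle e,(h,b)\rangle_{\mathbb H}$, for centered $b$, has efficient influence function $\mathbf Ce-P\mathbf Ce$. For $\theta_i$ the gradient $e$ is a coordinate vector, and for $G(t)$ it is $e_t=(0,1_{[0,t]})$. The centered Gaussian pair with the covariances of these influence functions is the joint bound $(Z_*,\mathbb Z_*)$ in Remark 4.1 of BHHW. In particular, $Z_*\sim N(0,I_*^{-1})$.

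## 3. Main results: attainment

**THEOREM 3.1.** *Suppose that Assumptions N and I\* hold, and that Assumption D$(s)$ holds for some $s>3$. Then $\mathbf A$ is bounded below at every point, and there are estimators $\hat\theta_n,\hat G_n$ such that, at every $p\in\mathscr P$,*

$$n^{1/2}(\hat\theta_n-\theta,\ \hat G_n-G)\Rightarrow(Z_*,\mathbb Z_*)\quad\text{in }R^r\times\ell^\infty[0,1].\tag{3.1}$$

*The estimators $\hat\theta_n$ and $\hat G_n(t)$ are asymptotically linear with the efficient influence functions. Every real functional that is root-differentiable of order $s$ also has an estimator with this property at every $p\in\mathscr P$.*

By contiguity and Le Cam's third lemma, these estimators are regular along the sequences in (2.1).

The next result describes what invertibility requires of the data.

**THEOREM 3.2.** *Suppose that Assumptions N and I\*(b) hold, and that Assumption D$(s)$ holds for some $s>2$. For each $p_1\in\mathscr P$ there are finitely many statistics $Y_1(X),\dots,Y_K(X)$, each either blank or a point of $[0,1]$, such that for all $p$ near $p_1$ and all Borel sets $B$,*

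$$\sum_{j\le K}P_p(Y_j\in B)=\int_B d(y;p)\,g(y)\,dy,\qquad 0<c\le d\le C_0<\infty.\tag{3.2}$$

*The map $p\mapsto d(\cdot\,;p)$ is Hölder continuous into $L^\infty(\nu)$.*

**REMARK 3.1.** Uncensored failure times are the familiar instance of (3.2). Theorem 3.2 says that every model under consideration has an analogue of them. It is similar in spirit to Kalton's (1978) analysis of the atomic parts of operators on $L^1$, which we do not use.

## 4. Main results: sharpness

Take $\mathscr P=R^1\times\mathscr G$. For a functional $T$, let $X=(Y,Z)$ have independent components

$$Y\sim g,\qquad Z\sim N(\theta+T(g),1).\tag{4.1}$$

Say that $\theta$ is *estimable at rate $r_n$* if some sequence of estimators satisfies $\hat\theta_n-\theta=O_P(r_n)$ at every $p\in\mathscr P$. No uniformity is required.

**THEOREM 4.1.** *In each of the following cases, the model (4.1) satisfies Assumptions N and I\*. It also satisfies Definition 2.1 and Assumption I of BHHW at every point, with $\|(A^*A)^{-1}\|\le1$ and $I_*>0$.*

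*(a) For each $2<s<3$ there is a $T$ such that Assumption D$(s)$ holds, but $\theta$ is not estimable at rate $n^{-\lambda}$ for any $\lambda>s/2-1$. In particular, it is not estimable at rate $n^{-1/2}$.*

*(b) For $T(g)=\int g^{1/2}d\nu$, the root density $f^{1/2}$ is the restriction to $u=g^{1/2}$ of a map of $(\theta,u)$ that is $C_b^s$ on bounded sets for every $s$. Yet $\theta$ is not estimable at any rate $r_n\to0$.*

*(c) For each $r_n\to0$ there is a $T$ such that Assumption D$(s)$ holds for every $s$ with balls in place of boxes, but $\theta$ is not estimable at rate $r_n$.*

## 5. Proofs

For $\varphi\in L^1(\mu)$ write $\varphi[\psi]=\int\psi\varphi\,d\mu$ and $\varphi[E]=\varphi[1_E]$. The same notation is used for measures.

Fix $p_1\in\mathscr P$ and a box $\mathscr V$ as in Definition 2.1. Let $\chi\ge0$ be a $C^\infty$ function of the finitely many quantities $\theta$, $\int g$, $\int\zeta_jg$. Choose it equal to 1 near their values at $p_1$, with compact support in the region where $\frac12<\int g<2$ and $(\theta,g/\int g)\in\mathscr V$. Define

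$$\Phi(\theta,g)=\chi\cdot\Big(\int g\Big)\,f\Big(\cdot\,;\theta,g\Big/\!\int g\Big),\qquad(\theta,g)\in\mathbb E_+.$$

Then $\Phi=f$ on the part of $\mathscr P$ near $p_1$. The map $\Phi(\theta,u^2)$ is $C_b^s$ on all of $R^r\times L^2(\nu)$, and hence is also of every lower order. A root-differentiable functional $T$ is extended in the same way, as $\chi\cdot T(\theta,g/\int g)$.

Put $\alpha=s/2-1$. By lowering $s$ we may assume $\alpha<1$. Call a map $S$ on $\mathbb E_+$ *smooth* if there are linear operators $S'(p)$ on $\mathbb E$ such that

$$\begin{gathered}\|S'(p)\|\le C,\qquad\|S'(p')-S'(p)\|\le C|p'-p|^\alpha,\\ \|S(p')-S(p)-S'(p)(p'-p)\|\le C|p'-p|^{1+\alpha}.\end{gathered}\tag{5.1}$$

**LEMMA 5.1.** *Let $2<s<4$, and let $S$ map $\mathbb E_+$ into a Banach space. If $\tilde S(\theta,u)=S(\theta,u^2)$ is $C_b^s$ on $R^r\times L^2(\nu)$, then $S$ is smooth.*

**PROOF.** We first show that, for $p,v,v'\in\mathbb E_+$,

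$$\begin{gathered}\|S(p+v)-S(p)\|\le C|v|,\\ \|S(p+v+v')-S(p+v)-S(p+v')+S(p)\|\le C(|v|+|v'|)^{1+\alpha}.\end{gathered}\tag{a}$$

For this we may take $S$ real. Write $p=(\theta,x_1)$, $v=(h,x_2)$, $v'=(h',x_3)$ and $\tau^2=|v|+|v'|$.

Suppose first that the $x_j$ have disjoint supports. Since $S$ is bounded, we may assume $0<\tau\le1$. The function

$$(a,b)\mapsto\tilde S\big(\theta+(a^2h+b^2h')/\tau^2,\ x_1^{1/2}+(ax_2^{1/2}+bx_3^{1/2})/\tau\big)$$

has bounded $C^s$ norm on $[-1,1]^2$ and is even in each variable. Its Taylor polynomial at zero of degree less than $s$ therefore involves only $1,a^2,b^2$. Evaluation at $a,b\in\{0,\tau\}$ gives (a), taking $v'=0$ for the first inequality.

For general $x_j$, divide $[0,1]$ into $m$ equal intervals and label them independently and uniformly with $1,2,3$. Let $x_j^*$ equal $3x_j$ on the intervals labelled $j$, and zero elsewhere. These functions have disjoint supports, and $\|x_j^*\|_1\le3\|x_j\|_1$. It is thus enough to prove, for every $\theta$ and $I\subset\{1,2,3\}$, that

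$$E\,S\Big(\theta,\sum_{j\in I}x_j^*\Big)\to S\Big(\theta,\sum_{j\in I}x_j\Big)\quad\text{as }m\to\infty.\tag{b}$$

If $u$ vanishes on $B$, then $\tilde S(\theta,u+\beta)$ depends on $\beta\in L^2(B)$ only through $\beta^2$. Its first derivative at $\beta=0$ is zero. Its second derivative vanishes on disjointly supported pairs $\beta,\beta'$, because $(\beta+\beta')^2=(\beta-\beta')^2$. The associated operator therefore commutes with multiplication by indicators, and so is multiplication by a bounded function. Consequently, for $x\ge0$ supported in $B$,

$$S(\theta,u^2+x)=S(\theta,u^2)+\int kx\,d\nu+O(\|x\|_1^{(s\wedge3)/2}),$$

where $k$ does not depend on $x$. Now randomize one interval at a time, conditioning on the others. The linear term keeps its expectation. The total error is at most $C\sum_B(\int_B\sum_jx_j)^{(s\wedge3)/2}$, which tends to zero. This proves (b), and hence (a).

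By (a), consecutive terms of the sequence $2^i\{S(p+2^{-i}v)-S(p)\}$ differ by at most $C2^{-i\alpha}|v|^{1+\alpha}$. Its limit $S'(p)v$ is additive on $\mathbb E_+$ and bounded by $C|v|$, so it extends linearly to $\mathbb E$. When $p'-p\in\mathbb E_+$, the last inequality of (5.1) follows by summation. The middle one then follows from (a) with $v'=p'-p$ and $|v|=|v'|$. For general $p,p'$, pass through $(\theta,g\wedge g')$. □

In particular, $\Phi$ is smooth.

**PROOF OF THEOREM 3.2.** Choose an everywhere positive density $g_*$ with $(\theta_1,g_*)\in\mathscr V$. For each sufficiently short dyadic interval $B$, let $E_B$ be the zero set of the model density at $\theta_1$ and the normalized version of $g_*1_{B^c}$. Assumption N gives

$$\Phi(p)[E_B]=0\quad\text{whenever }p\in\mathbb E_+\text{ and }G(B)=0.\tag{a}$$

After changes on null sets, it also gives $E_{B'}\subset E_B$ for $B'\subset B$.

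If densities satisfy $f_t=f+t\dot f+o(t)$ in $L^1$ as $t\downarrow0$, then

$$t^{-1}\|f_t^{1/2}-f^{1/2}\|_2^2\to\int_{\{f=0\}}\dot f\,d\mu.$$

Indeed, on $\{f>0\}$ the integrand is $|f_t-f|/t$ times a factor that is bounded by 1 and tends to zero in measure. Apply this to (2.2) with $\{g=0\}=B$, in which case $\{f=0\}=E_B$ a.e. Using the homogeneity of $\Phi$ in $g$ near $p_1$ and the continuity of $\Phi'$, we obtain

$$\big(\Phi'(p)(0,x)\big)[E_B]\ge2c\|x\|_1\tag{b}$$

for all $p\in\mathbb E_+$ near $p_1$ with $G(B)=0$, and all $x\ge0$ supported in $B$.

Define

$$F_B=\bigcap_\ell\ \bigcup\{E_{B'}:B'\subset B\text{ dyadic of length }2^{-\ell}\},$$

where $\ell$ runs over the levels at or below $B$. The unions decrease with $\ell$. Hence $F_B\subset E_B$, and $F_B$ is the union of the corresponding sets for the two halves of $B$. If $G(B)=0$, then (a) and $\Phi\ge0$ show that $\Phi'(p)(0,x)\ge0$ on $E_B$ for every $x\ge0$. Split $x$ among the intervals $B'$, apply (b) to each piece, and let $\ell\to\infty$. This shows that (b) holds with $F_B$ in place of $E_B$.

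Divide $[0,1]$ into $K$ short dyadic intervals of equal length. For each such $B$ and each observation in $F_B$, descend through nested dyadic intervals $B'$, choosing at each stage the leftmost half whose set $F_{B'}$ contains the observation. Let $Y_B$ be the limit point. Off $F_B$, let $Y_B$ be blank.

Let $D_{B'}\subset E_{B'}$ be the event that the descent passes through $B'$. Comparison of $p$ with $(\theta,g1_{B'^c})$ gives $\Phi(p)[D_{B'}]\le CG(B')$. So the sum over $B$ of the images of $\Phi(p)$ under $Y_B$ has a density $Q(p)\le Cg$, whose integral over $B'$ is $\Phi(p)[D_{B'}]$.

For positive $g$, put $d(p)=Q(p)/g$. By (a) and (5.1),

$$\Phi(p)[D_{B'}]=\big(\Phi'(p)(0,g1_{B'})\big)[D_{B'}]+O(G(B')^{1+\alpha}).$$

Lebesgue's differentiation theorem now gives, for almost every $y$,

$$d(y;p)=\lim_{B'\downarrow y}\big(\Phi'(p)(0,1_{B'}/\nu(B'))\big)[D_{B'}].$$

Thus $d$ is bounded and Hölder, with constants independent of $K$. It extends by continuity to all of $\mathbb E_+$, where

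$$Q(p)=d(p)g,\qquad0\le d\le C_0,\qquad\|d(p')-d(p)\|_\infty\le C|p'-p|^\alpha.\tag{5.2}$$

Finally, let $B$ be one of the $K$ intervals and take $p=(\theta_1,g_11_{B^c})$. For $x\ge0$ supported in $B$,

$$\Phi(p+t(0,x))[F_B]=t\int d(p+t(0,x))\,x\,d\nu.$$

Letting $t\downarrow0$ and using (b) for $F_B$, we find $d(p)\ge2c$ on $B$. For large $K$, (5.2) then gives $d(p_1)\ge3c/2$ almost everywhere, and so $d\ge c$ near $p_1$. □

For the proof of Theorem 3.1 we take $\frac12<\alpha\le\frac23$. The map $Q$ is a bounded linear image of $\Phi$, so it is smooth. Put

$$J(p)(h,x)=Q'(p)(h,x)-d(p)x.$$

**LEMMA 5.2.** *For $p,p'\in\mathbb E_+$, $v\in\mathbb E$ and Borel $B$,*

$$\|g\{d(p')-d(p)\}-J(p)(p'-p)\|_1\le C|p'-p|^{1+\alpha},\tag{5.3}$$

$$\int_B|J(p)v|\,d\nu\le C\,G(B)^\alpha|v|.\tag{5.4}$$

*If $G\ge\tau\bar G$, where $\tau>0$ and $\bar G$ has bounded mass, then*

$$\|J(p)v/g\|_{L^2(\bar G)}\le C\tau^{\alpha-1}|v|,\qquad\|d(p')-d(p)\|_{L^2(\bar G)}\le C\tau^{\alpha-1}|p'-p|.\tag{5.5}$$

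**PROOF.** Inequality (5.3) follows from (5.1) and (5.2). Put $p^0=(\theta,g1_{B^c})$. For $v=(h,x)\in\mathbb E_+$ we have $1_BQ(p^0+tv)=t1_Bd(p^0+tv)x$, and hence $1_BJ(p^0)=0$. Since $J$ is $\alpha$-Hölder, this proves (5.4).

With $\eta=|p'-p|$, inequalities (5.2)–(5.4) give

$$\int_B|d(p')-d(p)|\,dG\le C\min\{\eta^\alpha G(B),\ \eta G(B)^\alpha+\eta^{1+\alpha}\}\le C\eta G(B)^\alpha.$$

Now suppose a function $\varphi$ satisfies $\int_B|\varphi|\,dG\le aG(B)^\alpha$ for all $B$. Taking $B=\{|\varphi|>\lambda\}$ yields

$$\bar G(|\varphi|>\lambda)\le(a\tau^{\alpha-1}/\lambda)^{1/(1-\alpha)}.$$

The exponent exceeds 2, so integration gives (5.5). □

At the center $p_1$, write $d_1=d(p_1)$ and $J(p_1)v=g_1\,jv$. By (5.5), $j$ is bounded from $\mathbb E$ to $L^2(G_1)$. A bounded operator from $L^1(\nu)$ into a Hilbert space is integration against a bounded measurable vector function (Diestel and Uhl, 1977, Chapter III). Therefore

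$$j(h,x)(y)=h\cdot k_0(y)+\int k(y,z)x(z)\,dz,\tag{5.6}$$

where $k_0\in L^2(G_1)^r$ and $\sup_z\int k(y,z)^2dG_1(y)<\infty$.

**LEMMA 5.3.** *There is $c_1>0$ such that $\|\mathbf A(h,b)\|_{L^2(P)}\ge c_1\|(h,b)\|_{\mathbb H}$ at all points of $\mathscr P$ near $p_1$. Moreover, $\Phi'(p_1):\mathbb E\to L^1(\mu)$ is bounded below.*

**PROOF.** On $\{f=0\}$ the limit in (2.1) is nonnegative and linear in $(h,\beta)$, so it vanishes there. Comparing (2.1) with (5.1), and using $\Phi'(p)(0,g)=f$, we obtain

$$\Phi'(p)(h,bg)=f\,\mathbf A(h,b).\tag{5.7}$$

By Assumption I\*(a), $\mathbf A$ is one-to-one.

Suppose that $v_i=(h_i,x_i)$ has norm 1 and $\Phi'(p_1)v_i\to0$. Then $Q'(p_1)v_i\to0$. Hence $x_i=b_ig_1+o(1)$ in $L^1$, where $b_i=-jv_i/d_1$ is bounded in $L^2(G_1)$. It follows that

$$b_i=-j(h_i,b_ig_1)/d_1+o(1)\quad\text{in }L^2(G_1).$$

By (5.6), the operator $(h,b)\mapsto j(h,bg_1)$ is Hilbert–Schmidt. So a subsequence of $(h_i,b_i)$ converges to a nonzero element of the kernel of $\mathbf A$, which is impossible. Thus $\Phi'(p_1)$ is bounded below. By continuity, $\Phi'(p)$ is bounded below uniformly for $p$ near $p_1$.

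At such a point, $v=(h,bg)$ therefore satisfies $|v|\le C\|\mathbf A(h,b)\|$. Put $\psi=\sum_Bb(Y_B)$, with blanks contributing zero. Then $P\psi^2\le KC_0\int b^2dG$. By (5.5) and (5.7),

$$P\{\psi\,\mathbf A(h,b)\}=\int b\,Q'(p)v\,d\nu\ge c\|b\|_{L^2(G)}^2-C\|b\|_{L^2(G)}|v|.$$

The Cauchy–Schwarz inequality finishes the proof. □

**LEMMA 5.4.** *Let $\xi_1,\dots,\xi_m$, $m\ge2$, be iid nonnegative elements of $L^1(\nu)$ with finitely many possible values and $\|\xi_i\|_1\le C$. Let $\bar g$ be their expectation and $g_m$ their average. Fix $\theta$ and omit it from the notation.*

*(i) For real smooth $S$,*

$$E|S(g_m)-S(\bar g)|^2\le C/m,\qquad E|S(g_m)-S(\bar g)-S'(\bar g)(g_m-\bar g)|^2\le Cm^{-2\alpha}.$$

*(ii) There are uniformly bounded random functions $a,b\ge0$ such that*

$$|d(g_m)-d(\bar g)|\le a+b,\qquad E\int a^2d\bar G\le C/m,\qquad E\int b\,d\bar G\le Cm^{-\alpha}\log m.$$

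**PROOF.** Following Jourdain and Tse (2021), interpolate by

$$g^{(i)}=\bar g+m^{-1}\sum_{l\le i}(\xi_l-\bar g),\qquad0\le i\le m.$$

Note that $g^{(i)}\ge(1-i/m)\bar g$. By (5.1),

$$S(g^{(i)})-S(\bar g)=m^{-1}\sum_{l\le i}S'(g^{(l-1)})(\xi_l-\bar g)+O(m^{-\alpha}).\tag{a}$$

The sum is a martingale with bounded increments. This gives the first bound in (i), for every $g^{(i)}$.

Apply that bound also to $S(\cdot+tx)$, where $x\ge0$ is fixed with $\|x\|_1\le C$, and take difference quotients with $t=m^{-1/3}$. We find that $\{S'(g^{(i)})-S'(\bar g)\}x$ has root mean square at most

$$C(m^{-1/2}/t+t^\alpha)\le Cm^{-1/6}.$$

Since $\xi_l$ is independent of $g^{(l-1)}$, replacing each $S'(g^{(l-1)})$ in (a) by $S'(\bar g)$ changes the right side by a martingale with second moment $O(m^{-4/3})$. This proves (i).

For (ii), put $D_i=d(g^{(i)})-d(g^{(i-1)})$ and $\tau_i=1-(i-1)/m$. Let $E_{i-1}$ denote expectation given the past. By (5.5), $\int D_i^2d\bar G\le Cm^{-2}\tau_i^{2\alpha-2}$. Since $2\alpha-2>-1$,

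$$E\int\Big\{\sum_i(D_i-E_{i-1}D_i)\Big\}^2d\bar G\le C/m.$$

The linear term in (5.3) has conditional mean zero, so

$$\int|E_{i-1}D_i|\,d\bar G\le Cm^{-1-\alpha}/\tau_i.$$

These bounds sum to $O(m^{-\alpha}\log m)$. Let $a$ and $b$ be the absolute values of the martingale and predictable sums, truncated at $C_0$. □

**PROOF OF THEOREM 3.1.** The first assertion is Lemma 5.3. We now construct a procedure attached to the center $p_1$, and combine these procedures in Step 5.

Let $p_0\in\mathscr P$ be the true parameter, and suppose only that $\|f_0-f_1\|_1\le\delta$, where $\delta$ is chosen below. Under $P_0$ the points $Y_B$ have an intensity measure, and by Assumption N it has a density $q_0$. We have $\|q_0-d_1g_1\|_1\le K\delta$.

*Step 1. A contraction.* Let $j_R$ be the operator (5.6) with its kernels truncated at $\pm R$. Then $\|(j-j_R)v\|_{L^1(G_1)}\le C|v|/R$. Because $\Phi'(p_1)$ is bounded below, there are bounded measurable functions $V:\mathscr X\to R^r$ and $W:[0,1]\times\mathscr X\to R^1$ such that, for $v=(h,x)$,

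$$(\Phi'(p_1)v)[V]=h,\qquad(\Phi'(p_1)v)[W(y,\cdot)]=j_Rv(y)/d_1(y)^2\quad\text{a.e.}$$

For $V$ this is the Hahn–Banach theorem. For $W$, observe that $\Phi'(p_1)$ embeds $L^1([0,1];\mathbb E)$ in $L^1(\nu\times\mu)$. The bounded kernels of $j_R/d_1^2$ define a bounded functional on the first space, and Hahn–Banach extends it to the second.

A *weight* is a measurable function $\omega:[0,1]\to[1/C_0,1/c]$. Given $p\in\mathbb E_+$ and a probability measure $P$, define

$$\begin{aligned}\theta^+&=\theta-(\Phi(p)-P)[V],\\ \omega^+(y)&=\operatorname{clip}\Big\{\frac1{d(y;p)\vee c}+(\Phi(p)-P)[W(y,\cdot)]\Big\},\end{aligned}\tag{5.8}$$

where clip is projection onto $[1/C_0,1/c]$.

Let $\Omega$ be the closed set of points $p=(\theta,\omega q_0)$, with $\omega$ a weight and $|p-p_1|\le\delta_1$. Here $\delta\le\delta_1<1$, and $\delta_1$ is so small that $\chi=1$, $d\ge c$ and Lemma 5.3 all hold on a larger ball. On $\Omega$ define $\Lambda(p)=(\theta^+,\omega^+q_0)$, using $P=P_0$.

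Let $p,p'\in\Omega$ and $v=p'-p$. We have $|q_0-d_1g|\le Cg$ and $\|q_0-d_1g\|_1\le C\delta_1$. By (5.5) and Cauchy–Schwarz,

$$\|(q_0-d_1g)\{d(p')-d(p)\}\|_1\le C\delta_1^{1/2}|v|.$$

Together with (5.1)–(5.3), this gives, in $L^1$,

$$\begin{aligned}q_0\{1/d(p')-1/d(p)\}&=-g_1\,jv/d_1+O(\delta_1^{1/2}|v|),\\ q_0\,(\Phi(p')-\Phi(p))[W]&=g_1\,j_Rv/d_1+O(\delta_1^{1/2}|v|).\end{aligned}$$

The two values of $\theta^+$ differ by $O(\delta_1^{1/2}|v|)$. The constants may depend on $R$. Since clipping is a pointwise contraction, choosing first $R$ large and then $\delta_1$ small gives

$$|\Lambda(p')-\Lambda(p)|\le\tfrac14|p'-p|.\tag{5.9}$$

The point $(\theta_1,q_0/d_1)$ and its image lie within $C\delta^\alpha$ of $p_1$. So for $\delta$ small, $\Lambda$ maps $\Omega$ into the part of $\Omega$ within $\delta_1/2$ of $p_1$. It therefore has a unique fixed point $p_\infty$.

We record two facts about this point. If $|p_0-p_1|\le\delta_1$, then $q_0=d(p_0)g_0$, so $p_0$ is fixed and $p_\infty=p_0$. If $p_\infty\ne p_0$, then $\Phi(p_\infty)\ne f_0$. For otherwise $g_\infty$ would have mass 1, so that $p_\infty\in\mathscr P$, contrary to identifiability.

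*Step 2. Iterating with data.* Let $U_y$ be the uniform density on the dyadic interval of length $2^{-N}$ containing $y$, and let $U_{\rm blank}=0$. A block of $m$ observations gives the histogram

$$\tilde q=m^{-1}\sum_i\sum_BU_{Y_B(X_i)}.$$

Its mean $\bar q$ satisfies $\varepsilon\equiv\|\bar q-q_0\|_1\to0$ as $N\to\infty$. Until Step 5, let $N=N_n$ be any sequence for which $\varepsilon\le n^{-4}$.

Put $\ell_n=\lfloor\log_2n\rfloor-2$. From the first half of the sample take disjoint blocks of sizes $2^\ell$, for $\lceil\ell_n/2\rceil\le\ell\le\ell_n$. Start at $(\theta,\omega)=(\theta_1,1/d_1)$. With each block in turn, update $(\theta,\omega)$ by (5.8), using $p=(\theta,\omega\tilde q)$ and taking for $P$ the empirical measure of the block.

Condition on the earlier blocks and apply Lemma 5.4 with $\xi_i=\omega\sum_BU_{Y_B(X_i)}$. Use part (i) for $\Phi[V]$ and for each $\Phi[W(y,\cdot)]$, and part (ii) for $d$. The actual value of $\theta^+$ differs from the one in $\Lambda(\theta,\omega q_0)$ by $O(m^{-1/2})$ in root mean square. The two weights differ pointwise by at most $a+b$, where

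$$E\int a^2q_0\,d\nu\le C/m,\qquad E\int bq_0\,d\nu\le Cm^{-\alpha}\log m.$$

Thus the iterates $(\theta,\omega q_0)$ follow $\Lambda$ up to errors whose norms $z_\ell$ have expectation at most $C2^{-\ell/2}$.

With probability tending to one, all $z_\ell\le\delta_1/2$, and the iterates stay in $\Omega$. By (5.9), each step then divides the distance to $p_\infty$ by at least 4 and adds at most $z_\ell$. Hence the last two iterates are within $O_P(n^{-1/2})$ of $p_\infty$.

Call the final pair $(\tilde\theta,\tilde\omega)$. Form $\tilde q$ from the second half of the sample, and put $\tilde g=\tilde\omega\tilde q$ and $\tilde p=(\tilde\theta,\tilde g)$. Write $O^*(a_n)$ for $O_P(a_n\log^Cn)$. For real smooth $S$,

$$S(\tilde p)-S(p_\infty)=S'(p_\infty)(\tilde p-p_\infty)+O^*(n^{-\alpha})=O^*(n^{-1/2}).\tag{5.10}$$

To see this, apply (5.1) between $p_\infty$ and $\bar p=(\tilde\theta,\tilde\omega\bar q)$, and Lemma 5.4(i) between $\bar p$ and $\tilde p$. The remaining term, $\{S'(\bar p)-S'(p_\infty)\}(\tilde p-\bar p)$, is conditionally centered with standard deviation $O_P(n^{-(1+\alpha)/2})$. The same moment bounds give (5.10) simultaneously for $O(\log^Cn)$ deterministic functionals whose constants in (5.1) are $O(\log^Cn)$.

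Take partitions $\{\mathscr X_a\}$ of $\mathscr X$, and $\{I_b\}$ of $[0,1]$ into intervals. Let each have at most $\log n$ members, be nested in $n$, and generate the $\sigma$-field in the limit. Let $\mathbb P_n$ be the empirical measure of the whole sample. We *accept* the center $p_1$ if

$$\max_a|(\mathbb P_n-\Phi(\tilde p))[\mathscr X_a]|\le n^{-1/4}.$$

By (5.10) and Step 1, the probability of acceptance tends to one if $p_\infty=p_0$, and to zero otherwise. In Steps 3 and 4 we assume $p_\infty=p_0$.

*Step 3. A scoring correction.* Put $\omega_0=1/d(p_0)$. Applying (5.5) to the last update shows that $|\tilde\omega-\omega_0|\le a+b$, with

$$\|a\|_{L^2(G_0)}=O_P(n^{-1/2}),\qquad\|b\|_{L^1(G_0)}=O^*(n^{-\alpha}).$$

For $e=(e^\theta,e^g)\in R^r\times L^\infty(\nu)$, let $\Delta(e)$ be its pairing with $\tilde p-p_0$. Then $\Delta(e)=\Delta_1(e)+\Delta_2(e)+O(\varepsilon\|e\|_\infty)$, where

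$$\Delta_1(e)=e^\theta\cdot(\tilde\theta-\theta_0)+\int e^g(\tilde\omega-\omega_0)q_0\,d\nu,\qquad\Delta_2(e)=\int e^g\tilde\omega(\tilde q-\bar q)\,d\nu.$$

Uniformly in $e$,

$$|\Delta_1(e)|\le\|e\|_{\mathbb H}\,O_P(n^{-1/2})+\|e\|_\infty\,O^*(n^{-\alpha}).\tag{5.11}$$

Given the first half of the sample, $\Delta_2(e)$ is an average of centered iid variables. They are bounded by $C\|e\|_\infty$ and have variance at most $C\|e\|_{\mathbb H}^2+C\varepsilon\|e\|_\infty^2$.

Put $\kappa=(\log n)^{-2}$ and $\psi_a=1_{\mathscr X_a}/(P_0(\mathscr X_a)+\kappa)^{1/2}$. Let the elements $\eta_i=(h_i,b_i)$ of $\mathbb H$ be the coordinate vectors of $R^r$ together with the functions $1_{I_b}/(G_0(I_b)+\kappa)^{1/2}$. The maps

$$\Psi z=\sum_az_a\psi_a,\qquad\Xi z=\sum_iz_i\eta_i$$

are contractions into $L^2(P_0)$ and $\mathbb H$. Both $\Psi\Psi^*$ and $\Xi\Xi^*$ converge strongly to the identity. This follows from martingale convergence, since the presence of $\kappa$ alters the conditional expectation of a bounded function by only $O((\kappa\log n)^{1/2})$ in $L^2$.

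By (5.7), the matrix $M=\Psi^*\mathbf A\Xi$ has entries $(\Phi'(p_0)(h_i,b_ig_0))[\psi_a]$. With $\gamma(\lambda)=1/(\lambda\vee c_1^2)$, define the nonrandom operator

$$\mathbf C_n=\Psi M\gamma(M^TM)\Xi^*.$$

It satisfies

$$\|\mathbf C_n\|\le1/c_1,\qquad\|\mathbf C_ne\|_\infty\le c_1^{-1}\|e\|_{\mathbb H}\log n,\qquad\mathbf C_n\to\mathbf C\text{ strongly}.\tag{5.12}$$

For the last assertion, note that $\Psi M(M^TM)^i\Xi^*\to\mathbf A(\mathbf A^*\mathbf A)^i$ strongly for each $i$. Approximate $\gamma$ uniformly by polynomials on $[0,\|\mathbf A\|^2]$, and use Lemma 5.3.

Let $z_a=(\mathbb P_n-\Phi(\tilde p))[\psi_a]$ and $v=\Xi\gamma(M^TM)M^Tz$. Then

$$\langle e,v\rangle_{\mathbb H}=(\mathbb P_n-\Phi(\tilde p))[\mathbf C_ne].\tag{5.13}$$

Define the statistic $\tilde v=(\tilde h,\tilde b)$ by the same formulas, with $p_0$ replaced by $\tilde p$ and $P_0$ by $\Phi(\tilde p)$.

To compare the two, let $S$ be smooth and let $(h,b)$ be a coordinate vector or an indicator. Apply (5.10) to $S$ and to $p\mapsto S(\theta+th,(1+tb)g)$, with $t=n^{-1/3}$. Difference quotients give

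$$S'(\tilde p)(h,b\tilde g)-S'(p_0)(h,bg_0)=O^*(n^{-1/6}).\tag{5.14}$$

A Lipschitz function of a symmetric matrix is Lipschitz in the Frobenius norm. Hence

$$\|v\|_\infty=O^*(n^{-1/2}),\qquad\|\tilde v-v\|_\infty=O^*(n^{-2/3}).$$

The estimator attached to $p_1$ is

$$\hat p=\big(\tilde\theta+\tilde h,\ (1+\tilde b)_+\,\tilde g\big).$$

Let $S$ be real and smooth, and let $e\in R^r\times L^\infty(\nu)$ represent $S'(p_0)$. By (5.1) and (5.14),

$$S(\hat p)=S(\tilde p)+\langle e,v\rangle_{\mathbb H}+o_P(n^{-1/2}).$$

Insert (5.13), and apply (5.10) to $S$ and to $\Phi[\mathbf C_ne]$. This gives

$$S(\hat p)-S(p_0)=(\mathbb P_n-P_0)[\mathbf C_ne]+\Delta(e-\mathbf A^*\mathbf C_ne)+o_P(n^{-1/2}).\tag{5.15}$$

Here $\mathbf A^*\psi$ is taken in its version $\Phi'(p_0)^*\psi$, whose supremum norm is at most $C\|\psi\|_\infty$.

Since $\mathbf A^*\mathbf C$ is the identity, the argument of $\Delta$ tends to zero in $\mathbb H$. Its supremum norm is $O(\log n)$. By (5.11) and the variance bound for $\Delta_2$, that term is $o_P(n^{-1/2})$. By (5.12), we may replace $\mathbf C_ne$ by $\mathbf Ce$ in the leading term. This proves efficient asymptotic linearity for $\theta$, for each $G(t)$, and for $T$.

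*Step 4. Uniformity in $t$.* Consider the three processes

$$Z_1(t)=n^{1/2}(\mathbb P_n-P_0)[\mathbf C_ne_t],\qquad Z_2(t)=n^{1/2}\Delta_2(\mathbf A^*\mathbf C_ne_t),\qquad Z_3(t)=n^{1/2}\Delta_2(e_t).$$

Put $\tau=|G_0(t)-G_0(t')|=\|e_t-e_{t'}\|_{\mathbb H}^2$. By (5.12), the increments of $Z_1$ and $Z_2$ have fourth moments at most $C\tau^2$. Those of $Z_3$ satisfy the same bound when $\tau\ge1/n$.

On a cell of $G_0$-mass $1/n$, monotonicity of $\int_0^t\tilde g\,d\nu$ bounds the oscillation of $Z_3$ by the absolute increment over that cell plus $O(n^{-1/2})$. The fourth moment maximal inequality (Billingsley, 1968, Section 12) therefore makes all three processes asymptotically equicontinuous for the semimetric $\tau$. With (5.11), this also gives $\sup_t|\tilde G(t)-G_0(t)|=O_P(n^{-1/2})$.

Expansion (5.15) now holds uniformly for $S=G(t)$. Indeed, $\tilde b$ has at most $\log n$ steps, so

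$$\int_0^t\tilde b\,d\tilde G=\langle e_t,v\rangle_{\mathbb H}+O^*(n^{-2/3})$$

uniformly in $t$. Also, every $\mathbf C_ne_t$ is a combination of the $\psi_a$ with bounded coefficients, so (5.10) applies to all of them at once.

The process $Z_3-Z_2$ tends to zero pointwise, and hence uniformly. The set $\{e_t\}$ is compact in $\mathbb H$, so (5.11) and (5.12) dispose of the $\Delta_1$ term uniformly. We conclude that

$$\sup_t\big|n^{1/2}\{\hat G(t)-G_0(t)\}-Z_1(t)\big|\to_P0.\tag{5.16}$$

With Step 3 and the equicontinuity of $Z_1$, this gives (3.1).

*Step 5. Removing $N$ and choosing the center.* We use the following compactness property of decision rules (Balder, 1984). Any sequence of measurable maps from a countably generated probability space into a compact metric space has a subsequence converging to a Markov kernel. Along that subsequence, the expectation of every nonnegative measurable loss that is lower semicontinuous in the action is lower semicontinuous.

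Our action consists of the acceptance indicator, $\hat\theta$, the measure $\hat G$, and the estimate of $T$, which is bounded. Truncate $\hat\theta$ to the unit ball about $\theta_1$, and the distribution function $\hat G$ at 2. With the weak topology on measures, the action space is then compact. For each fixed $n$, take a limit kernel as $N\to\infty$, relative to $\mu^n$. This choice does not involve $p_0$.

Consider the event that the acceptance decision is wrong or, when $p_\infty=p_0$, that one of the remainders exceeds a given $\eta>0$. The remainders are (5.16) and the normalized errors in the efficient linear expansions for $\theta$ and $T$. Steps 2–4 hold for every sufficiently large sequence $N_n$, so the probability of this event satisfies $\lim_n\limsup_N=0$.

The centering terms do not depend on $N$, and the one in (5.16) is continuous in $t$. The event is therefore open in the action, and its probability under the limit kernel also tends to zero. Taking conditional medians of the coordinates, including each $\hat G(t)$, removes the randomization and at most doubles this probability.

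Finally, choose countably many centers $p_i$, with radii $\delta^{(i)}$ and $\delta_1^{(i)}$, so that the open sets

$$\{p\in\mathscr P:|p-p_i|<\delta_1^{(i)},\ \|f-f_i\|_1<\delta^{(i)}/2\}$$

cover $\mathscr P$. The ordinary histogram $\hat f$ on $\{\mathscr X_a\}$ is consistent in $L^1(\mu)$. Use the first center $i\le n$ that is accepted and satisfies $\|\hat f-f_i\|_1<\delta^{(i)}/2$. If there is none, use an arbitrary value.

Suppose $p_0$ lies in the set with index $i_0$. That center qualifies with probability tending to one. Each of the finitely many earlier centers either qualifies with probability tending to zero, or has $p_\infty=p_0$. The estimators attached to centers of the latter kind are asymptotically equivalent, by Steps 3 and 4. □

**PROOF OF THEOREM 4.1.** Let $\phi$ be the standard normal density. A signed root of the density in (4.1) is $u(y)\phi^{1/2}(z-\theta-T)$, which is as differentiable in $(\theta,u)$ as $T$ is in $u$. With $\dot T$ the derivative in $u$,

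$$\|h\rho+A\beta\|_2^2=\|\beta\|_2^2+\tfrac14(h+\dot T\beta)^2.$$

This gives $A^*A\ge I$, $I_*>0$ and Assumption I\*. Assumption N is immediate.

In each case we put a prior on $g$ and set $\theta=-T(g)$, so that $Z$ is uninformative. The prior consists of independent blocks, the $k$th containing a fair bit $\sigma_k$. We choose $n_k\to\infty$ so that, given the other blocks, the following hold uniformly as $k\to\infty$.

1. The laws of $n_k$ observations under $\sigma_k=0$ and $\sigma_k=1$ merge in total variation.
2. With probability tending to one, $T(g)$ is within $\gamma_k/4$ of one of two values, selected by $\sigma_k$, that are $\gamma_k$ apart.

For any estimator, the Bayes probability that $|\hat\theta_{n_k}-\theta|\ge\gamma_k/4$ then has lower limit at least $1/2$. If $r_{n_k}/\gamma_k\to0$, dominated convergence rules out estimability at rate $r_n$.

(a) Divide $(2^{-k},2^{1-k}]$ into $2N_k$ cells of equal length $a_k$. Take $\varphi\in C_c^\infty$ with $\varphi(t)=e^t$ on $[0,2]$, and put

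$$T(g)=\sum_k\ \sum_{\text{cells }B\text{ of block }k}a_k^{s/2}\,\varphi(G(B)/a_k).$$

With $\psi(w)=\varphi(\|w\|_2^2)$, the Hessian of $T(u^2)$ is block diagonal with blocks $a_k^{(s-2)/2}\psi''(a_k^{-1/2}u1_B)$. These are uniformly bounded and uniformly Hölder of exponent $s-2$. The gradient vanishes at $u=0$. So Assumption D$(s)$ holds, whatever the $N_k$.

We use moment matching, as in Lepski, Nemirovski and Spokoiny (1999). For $\sigma=0,1$, let $\pi_\sigma$ put mass $2^{-k}\binom{k+1}{i}$ at $i/(k+1)$, for $0\le i\le k+1$ with $i\equiv\sigma\pmod2$. The two laws have the same first $k$ moments. With $t=1/(k+1)$, their expectations of $e^{1+V}+e^{1-V}$ differ by

$$c_k=2^{-k}e\,\big|(1-e^t)^{k+1}+(1-e^{-t})^{k+1}\big|>0.$$

Pair the cells of block $k$. On each pair let $g$ take the values $1+V$ and $1-V$, where the $V$'s are iid $\pi_{\sigma_k}$.

Put $N_k=\lceil n_k^{1+2/k}\rceil$. The two mixture densities agree unless some pair receives more than $k$ observations. That event has probability at most $N_k(n_k/N_k)^{k+1}\le1/n_k$, which proves property 1. If $N_kc_k^2\to\infty$, Chebyshev's inequality gives property 2 with

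$$\gamma_k=c_kN_ka_k^{s/2}=c_k'N_k^{1-s/2},$$

where $c_k'>0$ depends only on $k$ and $s$. Choose $n_k$ so large that also $c_k'\log n_k\ge1$. Then $n_k^{-\lambda}/\gamma_k\to0$ for every $\lambda>s/2-1$.

(b) The functional $T$ is linear in $g^{1/2}$, which gives the stated differentiability. Use the same pairs of cells. Take $V=0$ if $\sigma_k=0$, and independent fair signs $V=\pm1$ if $\sigma_k=1$. Then property 2 holds with $\gamma_k=2^{-k}(1-2^{-1/2})$, and the distance in property 1 is at most $n_k^2/N_k$. Choose $n_k$ with $r_{n_k}/\gamma_k\to0$, and then $N_k=n_k^3$.

(c) Let $B_{ki}\subset[0,1]$, for $k\ge2$ and $i\le N_k$, be $\nu$-independent sets with $\nu(B_{ki})=2^{-k}$. Take $\varphi\in C_c^\infty$ with $\varphi(0)=1$ and $\varphi=0$ on $[1,\infty)$. Put

$$T(g)=\sum_k2^{-k^2}\sum_{i\le N_k}\varphi\big(k2^kG(B_{ki})\big).$$

On a small ball about any density, $\int(g\wedge1)\,d\nu\ge a$ for some $a>0$. Bessel's inequality, applied to $g\wedge1$ and the centered indicators, shows that at most $4a^{-2}2^k$ indices $i$ have $G(B_{ki})\le a2^{-k-1}$. For $k\ge2/a$, only these indices contribute to $T$ or to its derivatives. The $l$th derivative in $u$ of each inner term is $O((k2^k)^l)$. Hence all derivatives of $T$ are bounded on the ball.

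Let $i_k$ be uniform on $\{1,\dots,N_k\}$, and take

$$g=\prod_{k:\sigma_k=1}\frac{1-1_{B_{ki_k}}}{1-2^{-k}}.$$

By independence, $g$ is a density and $T(g)=\sum_k2^{-k^2}\sigma_k$. So property 2 holds with $\gamma_k=2^{-k^2}$. Under $\sigma_k=0$, the likelihood ratio for $n$ observations is an average of $N_k$ independent variables with mean one, each bounded by $2^n$. Choose $n_k$ with $r_{n_k}/\gamma_k\to0$, and then $N_k=8^{n_k}$, which gives property 1. □

## 6. Examples, continued

**EXAMPLE 1.** *Functionals.* The model $f=g$ satisfies all the assumptions. So every functional that is root-differentiable of order $s>3$ can be estimated efficiently at every density. The proof of Theorem 4.1(a) shows that this fails for each $s<3$.

**EXAMPLE 2.** *Selection and incomplete observation.* Here

$$P_{\theta,g}(E)\ \propto\ \int\!\!\int_Ew(x,y;\theta)\,L(dx\mid y)\prod_{i\le k}g(y_i)\,dy.$$

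Suppose that, locally uniformly in $\theta$, the function $w$ is bounded away from zero and has four bounded $\theta$-derivatives. The right side is a bounded $k$-linear function of $g$, and its total mass is bounded below. Hence Assumption D$(s)$ holds for $s<4$. The absolute continuity in Assumption N is clear.

The joint root density of $(x,y)$ is differentiable, and Hellinger differentiability passes to marginals (Le Cam and Yang, 1988). This gives (2.1). Condition (2.2) holds if some statistic is always either $y_1$ or blank, and equals $y_1$ with $L(\cdot\mid y)$-probability bounded away from zero. Under these conditions, identifiability and injectivity of the score map imply that the bounds are attained.

For a case in which every condition can be checked, let $k=2$ and let $\theta$ be absent. Pairs are selected with probability $w(y_1,y_2)$, where $w$ is known, measurable and bounded away from zero. We observe $y_1$, together with a report on the pair drawn from any known kernel. The density of $y_1$ is proportional to

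$$g(y)\int w(y,z)g(z)\,dz.$$

A zero score with centered $b$ forces $b(y)+E\{b(y_2)\mid y_1=y\}$ to be constant, so $b$ is bounded. The conditional laws of $y_2$ all dominate a fixed positive multiple of $G$. Conditional expectation therefore strictly reduces any nonzero oscillation, and so $b=0$.

Identifiability is similar. If $g$ and $g'$ give the same law, then $b=\log(g'/g)$ is bounded on their common support, and $b(y)+\log E\{e^{b(y_2)}\mid y_1=y\}$ is constant. Again $b=0$. Thus $G$ is efficiently estimable at every $g$, with no continuity or entropy assumption on $w$ or on the report.

**EXAMPLE 3.** *Mixtures.* Let the $M(\cdot\,;\phi)$ be $\mu$-densities, and suppose that $g$ is identifiable. Assumptions D$(s)$ and N hold. Suppose that (2.2) held near some point, and apply (3.2) to densities that vanish on a short dyadic interval and are positive elsewhere. It follows that, for almost every $\phi$, each $Y_j$ is almost surely either $\phi$ or blank.

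But $\mu\{Y_j=\phi\}=0$ for all except countably many $\phi$. So the $Y_j$ are almost surely blank, contradicting $d\ge c$. The inverse sought in Remark 4.3 of BHHW therefore cannot exist with bounded norm on any ball, and dominated mixtures lie outside Theorem 3.1.

**EXAMPLE 4.** *Cox's regression model.* Let the covariate be real, bounded and nondegenerate. Let the covariate and censoring laws be fixed, as in BHHW. Suppose the study ends at time $1/2$, with conditional probability of no earlier censoring bounded away from zero, and take $0<G(1/2)<1$.

Give each survivor an artificial mark with density proportional to $g$ on $(1/2,1]$. The statistician can generate these marks as uniform variables, and they do not affect the bounds for $\theta$ and for $G$ on $[0,1/2]$. With $\lambda=e^{\theta z}$ and $\bar G=1-G$, the likelihood factors for failures, early censorings and survivors are

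$$\lambda\,g(t)\,\bar G(t)^{\lambda-1},\qquad\bar G(t)^\lambda,\qquad g(t)\,\bar G(1/2)^{\lambda-1}.$$

On a box where $\bar G(1/2)$ is bounded below, these are root-differentiable of every order. Failures and marks give (2.2), and the remaining conditions are the usual ones for this model. Theorem 3.1 thus recovers the known attainability of both bounds in the Cox model, without using the partial likelihood.

## REFERENCES

Balder, E. J. (1984). A general approach to lower semicontinuity and lower closure in optimal control theory. *SIAM J. Control Optim.* **22** 570–598.

Begun, J. M., Hall, W. J., Huang, W.-M. and Wellner, J. A. (1983). Information and asymptotic efficiency in parametric–nonparametric models. *Ann. Statist.* **11** 432–452.

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10** 647–671.

Billingsley, P. (1968). *Convergence of Probability Measures.* Wiley, New York.

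Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* **21** C1–C68.

Diestel, J. and Uhl, J. J. (1977). *Vector Measures.* Amer. Math. Soc., Providence.

Ibragimov, I. A., Nemirovskii, A. S. and Khas'minskii, R. Z. (1986). Some problems on nonparametric estimation in Gaussian white noise. *Theory Probab. Appl.* **31** 391–406.

Jourdain, B. and Tse, A. (2021). Central limit theorem over non-linear functionals of empirical measures with applications to the mean-field fluctuation of interacting diffusions. *Electron. J. Probab.* **26**. arXiv:2002.01458.

Kalton, N. J. (1978). The endomorphisms of $L_p$ $(0\le p\le1)$. *Indiana Univ. Math. J.* **27** 353–381.

Klaassen, C. A. J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. *Ann. Statist.* **15** 1548–1562.

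Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. *Ann. Statist.* **16** 483–520.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Murphy, S. A. (1995). Asymptotic theory for the frailty model. *Ann. Statist.* **23** 182–198.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* **18** 925–938.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* **14** 1139–1151.

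van der Vaart, A. W. (1995). Efficiency of infinite dimensional M-estimators. *Statist. Neerlandica* **49** 9–30.

Whitney, H. (1943). Differentiable even functions. *Duke Math. J.* **10** 159–160.

Zeng, D. and Lin, D. Y. (2010). A general asymptotic theory for maximum likelihood estimation in semiparametric regression models with censored data. *Statist. Sinica* **20** 871–910.
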